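# When Distributional Fairness Certificates Reward Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional fairness certificate bounds the loss of a model on all distributions that have equal base rates and lie within Hellinger distance $\rho$ of the training distribution. It has been proposed as a measure of fairness and as a training objective. We ask which model has the best certificate among all models with the same accuracy. Under general shifting, we prove that for every training distribution the best-certified model treats groups unequally, apart from degenerate cases. With binary labels, each group receives at most one kind of error. On balanced binary data, the best certificate goes to a model with the largest possible demographic parity gap, and models with equalized odds get the worst. Under sensitive shifting, the model with equal errors is best exactly when $\rho$ reaches a threshold. We show that this threshold is at least of the order of the square root of the distance to fairness, and we determine it up to an absolute constant for binary labels and any number of groups.

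## 1 Introduction

Kang et al. [1] define the *certified fairness* of a model as its worst-case loss over fair distributions near the training distribution, where a distribution is fair if all groups have the same base rates. They consider *sensitive shifting*, where only the proportions of the (group, label) subpopulations change, and *general shifting*, where the subpopulations themselves change too.

These certificates are valid bounds on the loss, but they are also meant to indicate how fair a model is. The evidence in [1, App. E.7] is a comparison at equal accuracy, in which a model with the same error in every subpopulation beats one trained network. Training on the certificate is suggested in [1, App. A]. Both uses depend on a question that, to our knowledge, has not been asked: **among equally accurate models, which one has the best certificate?**

We answer this question for the 0-1 loss. Under general shifting, the worst-case distribution puts more weight on misclassified points. If errors are spread evenly over the groups, doing so keeps equal base rates equal, and the fairness constraint costs the adversary nothing. If one group receives the false positives and another the false negatives, the same reweighting pulls the base rates apart and is forbidden. The constraint therefore protects the discriminatory model.

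**Technical Contributions.**

1. Under general shifting, we show for every training distribution that a best-certified model makes no errors on some group for each label, unless its certificate is vacuous or it misclassifies a whole subpopulation (Thm. 4). Such a model violates equalized odds.
2. We find the exact optimum on balanced binary data (Thm. 5) and show that training on the certificate can discriminate between two identically distributed groups (Cor. 2). We also determine how many additional errors discrimination can offset (Thm. 6).
3. On fair training data, we show that making groups more equal moves the two certificates in opposite directions (Thm. 1).
4. Under sensitive shifting, we identify the radius from which equal errors are optimal (Thm. 2) and bound it independently of the number of groups (Thm. 3).

**Related Work.** Apart from [1], the closest work is that of Hu et al. [2]. They show that the worst-case 0-1 loss over an unconstrained $f$-divergence ball is a monotone function of the training error, and that reweighting subpopulations penalizes unequal errors. We show that adding the base rate constraint overturns both conclusions. Weber et al. [3] give the unconstrained Hellinger certificate, and Hashimoto et al. [4] use distributional robustness to protect minorities. Other work bounds fairness metrics under shift [5, 6] or treats fairness as stability under shift [7]. It does not ask which models the certificates of [1] prefer.

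Our threshold is a worst-case Hellinger analogue of Wyner's common information [8], and the distance to fairness corresponds to the dependence measure of order $1/2$ of Lapidoth and Pfister [9]. We use Wyner's decomposition of the symmetric binary source, an inequality of Nishiyama [10], and the concavity of $\sqrt{k_sr_y}$, which is also used in [1, 9].

## 2 Best-Certified Models

**Notations.** The sensitive attribute $X_s$ takes $S\ge2$ values and the label $Y$ takes $C\ge 2$ values. A *cell* $i=(s,y)$ has training probability $p_i>0$, and the marginals of $p$ are $\bar k$ and $\bar r$. A distribution is *fair* if its cell weights form a product distribution $k\otimes r$. The Hellinger distance is given by $H^2(p,q)=1-\sum_i\sqrt{p_iq_i}$, and we call $1-H^2$ the *affinity*. Squares and square roots of arrays are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. Let

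$$\mathcal F_\rho=\{k\otimes r: H(p,k\otimes r)\le\rho\},\qquad \rho_0^2=1-\|\sqrt p\|_{\rm op},\qquad \rho_1=H(p,\bar k\otimes\bar r).$$

Here $\rho_0\le\rho_1$ is the distance to the nearest fair distribution. Throughout, $\rho_0<\rho<1$ and $\beta=1-\rho^2$.

**Definition 1 (Error Profile).** A *model* is a deterministic classifier $h$ that predicts every label on some input from every group. Its *profile* is $e_{s,y}=\Pr[h(X)\ne Y\mid X_s=s,Y=y]$. For $0<L<1$, the profiles with training error $L$ form the set
$$\mathcal E_L=\{e\in[0,1]^{S\times C}:\langle p,e\rangle=L\}.$$
A profile is *equalized* if it does not depend on $s$. The *uniform* profile is $L\mathbf 1$.

Equalized odds [11] implies an equalized profile, and for binary labels the two are equivalent.

### 2.1 Certificates as Functions of the Profile

Write $q\star f$ for the distribution that gives mass $q_if_i$ to $(i,\text{wrong})$ and $q_i(1-f_i)$ to $(i,\text{right})$. The smallest valid certificates of [1] under sensitive and general shifting are (see Appendix B)

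$$\mathsf{Sen}_\rho(e)=\max_{q\in\mathcal F_\rho}\langle q,e\rangle,\qquad
\mathsf{Gen}_\rho(e)=\max\{\langle q,f\rangle: q=k\otimes r,\ H(p\star e,q\star f)\le\rho\}.\tag{1}$$

Smaller is better. Without the fairness constraint, every $e\in\mathcal E_L$ has the same worst-case error [2, 3]:

$$U_\rho(L)=\max\{t\in[0,1]:\sqrt{Lt}+\sqrt{(1-L)(1-t)}\ge\beta\}.$$

Hence $\mathsf{Gen}_\rho\le U_\rho(L)$ on $\mathcal E_L$. Also, $U_\rho(L)<1$ exactly when $\beta>\sqrt L$.

**Problem 1 (Best-Certified Model).** Given $p$, $\rho$ and $L$, minimize $\mathsf{Sen}_\rho$ or $\mathsf{Gen}_\rho$ over $\mathcal E_L$.

*Remark.* Both minima exist, since $\mathsf{Sen}_\rho$ is continuous and $\mathsf{Gen}_\rho$ is lower semicontinuous (Lemma C.1). Like the comparison in [1, App. E.7], Problem 1 allows profiles that a particular feature distribution may not realize. Cor. 2 optimizes over actual classifiers. We study the exact certificates, without the grid relaxation and the sampling corrections of [1].

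## 3 Characterizing the Best-Certified Model

We start with fair training data, and then treat arbitrary training data under each type of shifting. Complete proofs are in Appendix C.

### 3.1 Core Idea: Moving Errors Between Subpopulations

Let $M$ be a row-stochastic $S\times S$ matrix with $\bar k^\top M=\bar k^\top$. Replacing $e$ by $Me$ averages error rates across groups. When $p$ is fair, this leaves the accuracy unchanged.

**Theorem 1.** *If $p$ is fair, then for every such $M$ and every $e\in\mathcal E_L$,*
$$\mathsf{Sen}_\rho(Me)\le\mathsf{Sen}_\rho(e)\le\mathsf{Gen}_\rho(e)\le\mathsf{Gen}_\rho(Me).$$
*Every equalized $e\in\mathcal E_L$ has the **worst** possible certificate $\mathsf{Gen}_\rho(e)=U_\rho(L)$.*

The three inequalities use only data processing, so they also hold for every other $f$-divergence.

### 3.2 Best-Certified Models with Sensitive Shifting

Define the *mixing radius*
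$$\rho_\star=\min\{\rho\ge0: p\in\operatorname{conv}\mathcal F_\rho\}.$$
It is the smallest radius at which $p$ is a mixture of nearby fair distributions. Point masses are fair and $p>0$, so $\rho_\star<1$. The minimum is attained by Carathéodory's theorem and compactness.

**Theorem 2.** *The uniform profile minimizes $\mathsf{Sen}_\rho$ on $\mathcal E_L$ **if and only if** $\rho\ge\rho_\star$. If $\rho>\rho_\star$, it is the only minimizer. If $\rho<\rho_\star$, every minimizer has a certificate strictly below $L$ and an entry in $\{0,1\}$. If $\rho_1\le\rho<\rho_\star$, no minimizer is equalized.*

To locate the threshold, let $\gamma$ be the maximal correlation of $X_s$ and $Y$, that is, the largest value of $\mathbb E[\varphi(X_s)\psi(Y)]$ over functions with mean 0 and variance 1. Put
$$\Lambda=\max\Big\{\sqrt\gamma,\ \max_sH(p_{\cdot|s},\bar r),\ \max_yH(p_{\cdot|y},\bar k)\Big\}.$$

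**Theorem 3.**

*(a) For all $S$ and $C$,*
$$\frac1{(1-\rho_\star^2)^2}\ge1+\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad \rho_\star\ge\frac\Lambda{\sqrt5},\qquad \rho_\star^2\ge\frac{\rho_1}{3\sqrt2}.$$

*(b) For $C=2$ and all $S$, $\ \rho_\star\le(1+\sqrt2)\Lambda$.*

*(c) If $p_{s,y}=(1+\gamma sy)/4$ for $s,y\in\{\pm1\}$, then $\rho_\star^2=\frac12\big(1+\gamma-\sqrt{1+\gamma}\big)$. Hence the first bound in (a) is sharp to first order as $\gamma\to0$, and sharp as $\gamma\to1$.*

**Implications.** A certificate exists from radius $\rho_0$ on, but it prefers equal errors only from a radius of order at least $\sqrt{\rho_0}$. Moreover, one group with an unusual base rate keeps $\rho_\star$ large, however small that group is.

### 3.3 Best-Certified Models with General Shifting

Under general shifting, no radius with a non-vacuous certificate makes the uniform profile optimal. This follows from our main result.

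**Theorem 4.** *For **any** $p$, let $e$ be a local minimizer of $\mathsf{Gen}_\rho$ on $\mathcal E_L$ such that $\mathsf{Gen}_\rho(e)<1$ and all $e_i<1$. Then every row and every column of $e$ contains a zero. In particular, $e$ is not equalized.*

Both side conditions hold automatically when $L<\min\{\beta^2,\min_ip_i\}$.

*Proof sketch.* The fairness constraint assigns a multiplier $\nu_i$ to each cell, and all rows and columns of $\nu$ have the same weighted average. Moving errors to a cell with a larger multiplier improves the certificate. A row or column without a zero therefore forces $\nu$ to be constant. In that case the certificate takes its largest value $U_\rho(L)$, and a small perturbation improves it. ∎

**Corollary 1.** *Let $C=2$ in Thm. 4. Then each group has no false positives or no false negatives. If there are two groups of equal size and equal base rates, the demographic parity gap on the training distribution is $2L$, the **largest** possible at error $L$.*

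On balanced binary data we can solve Problem 1 exactly.

**Theorem 5.** *Let $S=C=2$, $p\equiv1/4$ and $L<1/2$. The profile $e^{\rm diag}=\begin{pmatrix}2L&0\\0&2L\end{pmatrix}$ minimizes $\mathsf{Gen}_\rho$ on $\mathcal E_L$ for **every** $\rho$, and*
$$\mathsf{Gen}_\rho(e^{\rm diag})=\max_{f,g\in[0,1]}\Big\{\tfrac{f+g}2:\sqrt{2Lf}+\sqrt{(1-2L)(1-f)}+\sqrt{1-g}\ge2\beta\Big\}.\tag{2}$$

*Proof sketch.* For any other profile we construct two distributions that are as harmful as (2) and whose base rate gaps have opposite signs. Some mixture of the two is fair. ∎

**Corollary 2 (Training on the Certificate).** *Let $L<1/2$ and $\beta>\sqrt L$. Let $Y$ be a uniform bit. Let the non-sensitive feature $X_o$ be uniform on $[0,1]$ given $Y=0$, and uniform on $[1-2L,2-2L]$ given $Y=1$. Let $X_s$ be a uniform bit independent of $(X_o,Y)$. Up to null sets, the models that minimize $\mathsf{Gen}_\rho$ are exactly those that threshold $X_o$ at $1-2L$ in one group and at $1$ in the other.*

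**Implications.** In Cor. 2 the sensitive attribute is pure noise. Any common threshold in $[1-2L,1]$ is Bayes optimal and satisfies both demographic parity and equalized odds. The certificate strictly prefers to accept all ambiguous cases from one group and reject all of them from the other.

### 3.4 Trading Accuracy for a Better Certificate

A discriminatory model can have the better certificate even when it is less accurate. Let
$$\kappa=\max\{\min_s\bar k_s,\ \min_y\bar r_y\},\qquad \kappa_\rho=\kappa+(1-\kappa)\frac{\rho^2}{2-\rho^2}.$$

**Theorem 6.** *Let $p$ be fair, and fix $\rho$ and $c>0$. For all sufficiently small $L$:*

*(a) If $c<1/\kappa_\rho$, the profile with error $cL$, all of it in a smallest cell, has a strictly smaller $\mathsf{Gen}_\rho$ than every equalized profile with error $L$.*

*(b) If $c>1/\kappa$, every profile with error $cL$ has a strictly larger $\mathsf{Gen}_\rho$ than every equalized profile with error $L$.*

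For small errors and radii, the exchange rate is therefore exactly $1/\kappa\ge\min\{S,C\}$. It is attained by placing every error on the rarest subpopulation.

## 4 Numerical Examples

**Sensitive shifting.** The Adult training file has $(9592,1179)$ women and $(15128,6662)$ men with (low, high) income. This gives $\rho_1\approx0.083$ and $\gamma\approx0.216$, so $\rho_\star>0.22$ by Thm. 3(a). At the radii $0.1$ and $0.2$, both used in [1, App. E.7], every best-certified profile for these counts violates equalized odds.

**General shifting.** For balanced binary data and $L=0.15$, evaluating $U_\rho(L)$ and (2) gives the following certificates.

| Model | Demographic parity gap | $\rho=0.1$ | $\rho=0.2$ | $\rho=0.3$ |
|---|---|---|---|---|
| Equalized odds | 0 | 0.264 | 0.397 | 0.540 |
| $e^{\rm diag}$ | 0.30 | **0.247** | **0.346** | **0.445** |

Our results are consistent with the tables in [1, App. E.7], which compare the uniform profile with only one other model.

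## 5 Conclusion

We studied which models distributional fairness certificates prefer at a given accuracy. Under general shifting they prefer models that concentrate errors unevenly across groups. Under sensitive shifting they prefer equal errors exactly from the mixing radius on. Extending Thm. 4 to other losses and Thm. 3(b) to more labels remains open.

# Appendices

## A Broader Impact

Our results do not affect the validity of the certificates as loss bounds. They show that ranking or training models by these bounds can favor discrimination, so group error rates should be reported alongside them.

## B Omitted Background

We use standard facts about $H$. It is a metric, and it does not increase when one channel is applied to both arguments (data processing). Its square is convex, subadditive on products, and at most the $\chi^2$-divergence. We also use two published results.

**Fact B.1** ([10, Thm. 1], with data processing). If $H(P,Q)\le\rho<1$ and a random variable has means $m_P,m_Q$ and standard deviations $\sigma_P,\sigma_Q$ under $P,Q$, then
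$$|m_P-m_Q|\le\sqrt{(1-\rho^2)^{-2}-1}\,(\sigma_P+\sigma_Q).$$

**Fact B.2** ([12, Cor. 16.4.1]). If two convex sets with support functions $h_1,h_2$ share an interior point, then the support function of their intersection at $w$ is $\min_{w'}\{h_1(w')+h_2(w-w')\}$, and the minimum is attained.

**Derivation of (1).** The formula for $\mathsf{Sen}_\rho$ is the program in [1, Thm. 2]. For $\mathsf{Gen}_\rho$, split each cell into its misclassified and its correctly classified inputs. Both parts are nonempty by Definition 1. By data processing, a feasible test distribution induces a feasible $q\star f$ with the same error. Conversely, given $q\star f$, use the training conditional on each part of positive training probability and any distribution on the other parts. The result is fair, has error $\langle q,f\rangle$, and is at distance exactly $H(p\star e,q\star f)$ from the training distribution.

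## C Proofs of Main Results

### C.1 Proof of Theorem 1

Applied to the group coordinate, the channel $M$ fixes $p=\bar k\otimes\bar r$ and sends $k\otimes r$ to $(M^\top k)\otimes r$. So it maps $\mathcal F_\rho$ into itself, and $k^\top(Me)r=(M^\top k)^\top er$ gives the first inequality. Taking $f=e$ in (1) gives the second.

For the third, apply the reversed channel $M^*_{s,s'}=\bar k_{s'}M_{s',s}/\bar k_s$ to the group coordinate. It sends $p\star e$ to $p\star(Me)$. It sends each fair $q\star f$ to a fair distribution with the same error, and it does not increase the distance.

Finally, let $e$ be equalized and $t=U_\rho(L)$. Multiply the wrong masses of $p\star e$ by $t/L$ and the right masses by $(1-t)/(1-L)$. The result has error $t$ and affinity $\sqrt{Lt}+\sqrt{(1-L)(1-t)}\ge\beta$. Its cell weights are $\bar k_s$ times a function of $y$, so it is fair. ∎

### C.2 Proof of Theorem 2

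Write $e=L\mathbf 1+d$ with $\langle p,d\rangle=0$. Then $\mathsf{Sen}_\rho(e)=L+\max_{q\in\mathcal F_\rho}\langle q,d\rangle$.

Suppose $\rho<\rho_\star$. Strictly separate $p$ from the compact set $\operatorname{conv}\mathcal F_\rho$, and subtract a constant from the separating vector. This gives $d$ with $\langle p,d\rangle=0$ and $\max_q\langle q,d\rangle<0$. A small multiple of $d$ is admissible, so the minimum is below $L$. A minimizer with no entry in $\{0,1\}$ could be improved by scaling up its $d$. If $\rho\ge\rho_1$, each equalized $e$ has $\mathsf{Sen}_\rho(e)\ge\langle\bar k\otimes\bar r,e\rangle=L$, so it is not a minimizer.

Suppose $\rho\ge\rho_\star$. Write $p=\sum_jw_jq^j$ with $w_j>0$ and $q^j\in\mathcal F_{\rho_\star}$. Since $\sum_jw_j\langle q^j,d\rangle=0$, we get $\mathsf{Sen}_\rho(e)\ge L=\mathsf{Sen}_\rho(L\mathbf 1)$.

Now let $\rho>\rho_\star$ and $\mathsf{Sen}_\rho(e)=L$. Then $\langle q^j,d\rangle=0$ for all $j$. Fix $q^j=k\otimes r$, and let $u,v$ be vectors with sum zero that vanish outside the supports of $k,r$ respectively. For small $|\epsilon|,|\epsilon'|$, the product $(k+\epsilon u)\otimes(r+\epsilon'v)$ lies in $\mathcal F_\rho$. Hence
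$$\epsilon\,u^\top dr+\epsilon'\,k^\top dv+\epsilon\epsilon'\,u^\top dv\le0,$$
so all three coefficients vanish. Together with $k^\top dr=0$, this shows that $d=0$ on the support of $q^j$. These supports cover all cells because $p>0$. ∎

### C.3 Proof of Theorem 3

Write $p=\mathbb E[k^W\otimes r^W]$ for a random index $W$ with finitely many values, where every component lies in $\mathcal F_{\rho_\star}$. By data processing,
$$H(k^W,\bar k)\le\rho_\star,\qquad H(r^W,\bar r)\le\rho_\star.\tag{3}$$
Let $\|\cdot\|_W$ denote the $L^2$ norm over $W$.

**(a)** Let $\varphi,\psi$ attain $\gamma$. Under $p$, the variable $V=\varphi(X_s)+\psi(Y)$ has mean 0 and variance $2(1+\gamma)$. Under component $W$, let $m',m''$ be the means of $\varphi,\psi$, and let $\varsigma$ be the standard deviation of $V$. The components are products, so $\mathbb E[m'm'']=\gamma$. Therefore
$$\|m'+m''\|_W^2\ge4\gamma,\qquad \|\varsigma\|_W^2=2(1+\gamma)-\|m'+m''\|_W^2\le2(1-\gamma).$$
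Put $\tau=(1-\rho_\star^2)^{-2}-1$. Fact B.1 and Minkowski's inequality give
$$2\sqrt\gamma\le\sqrt\tau\big(\sqrt{2(1+\gamma)}+\sqrt{2(1-\gamma)}\big).$$
Squaring gives the first bound.

We next show $\gamma\le5\rho_\star^2$. We may assume $\rho_\star^2<1/5$, so that $\tau<1$ and the first bound reads $\gamma\le2\tau/(1+\tau^2)$. With $D=1-(1-\rho_\star^2)^2\le2\rho_\star^2$, this becomes
$$\gamma\le\frac{2D(1-D)}{(1-D)^2+D^2}\le\frac52D,$$
where the last step is $10D^2-6D+1\ge0$. Also, $p_{\cdot|s}$ is a mixture of the $r^W$, so $H(p_{\cdot|s},\bar r)\le\rho_\star$ by (3) and convexity. The same argument applies to $p_{\cdot|y}$. This proves the second bound.

For the third bound, fix a cell and put
$$F=\sqrt{k^W_s/\bar k_s},\qquad G=\sqrt{r^W_y/\bar r_y},\qquad R_{s,y}=\|FG\|_W=\sqrt{p_{s,y}/(\bar k_s\bar r_y)}.$$
Since $\|F\|_W=\|G\|_W=1$, we have $\|(F+1)(G+1)\|_W\le R_{s,y}+3$. By Cauchy–Schwarz,
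$$|R_{s,y}^2-1|=\big|\mathbb E[(F^2-1)(G^2-1)]\big|\le(R_{s,y}+3)\,\|(F-1)(G-1)\|_W.$$
Thus $|R_{s,y}-1|\le3\|(F-1)(G-1)\|_W$. Summing over cells and using (3),
$$2\rho_1^2=\sum_{s,y}\bar k_s\bar r_y(R_{s,y}-1)^2\le9\,\mathbb E\big[2H^2(k^W,\bar k)\cdot2H^2(r^W,\bar r)\big]\le36\rho_\star^4.$$

**(b)** If $\Lambda=0$, then $p$ is fair and $\rho_\star=0$. Otherwise, let $\eta_s=\Pr[Y=1\mid X_s=s]$ and $\eta=\Pr[Y=1]=\sin^2\omega$ with $\omega\in(0,\pi/2)$. Choose $\theta\in(0,\pi/2]$ with $1-\cos\theta=\Lambda^2$, and set
$$\eta_-=\sin^2\max\{\omega-\theta,0\},\qquad\eta_+=\sin^2\min\{\omega+\theta,\pi/2\}.$$
The interval $[\eta_-,\eta_+]$ consists of the Bernoulli parameters within distance $\Lambda$ of $\bar r$, so it contains every $\eta_s$. Define
$$k^+_s=\bar k_s\frac{\eta_s-\eta_-}{\eta-\eta_-},\qquad k^-_s=\bar k_s\frac{\eta_+-\eta_s}{\eta_+-\eta}.$$
Then $p$ is a mixture of the two products $k^\pm\otimes\mathrm{Ber}(\eta_\pm)$, with weight $(\eta-\eta_-)/(\eta_+-\eta_-)$ on the $+$ component.

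We claim that $H(k^+,\bar k)\le\Lambda$. If $\eta_-=0$, then $k^+$ is the law of $X_s$ given $Y=1$, and the claim follows from the definition of $\Lambda$. Otherwise $\theta<\omega$, and
$$\eta-\eta_-=\sin\theta\,\sin(2\omega-\theta)\ge\Lambda\sin\omega\cos\omega=\Lambda\sqrt{\eta(1-\eta)}.$$
For binary labels, $\sum_s\bar k_s(\eta_s-\eta)^2=\gamma^2\eta(1-\eta)$. Hence
$$H^2(k^+,\bar k)\le\chi^2(k^+\|\bar k)=\frac{\gamma^2\eta(1-\eta)}{(\eta-\eta_-)^2}\le\frac{\gamma^2}{\Lambda^2}\le\Lambda^2.$$
Exchanging the labels gives the same bound for $k^-$. By subadditivity, both components are within $\sqrt2\Lambda$ of $\bar k\otimes\bar r$. Finally $\rho_1^2=\sum_s\bar k_sH^2(p_{\cdot|s},\bar r)\le\Lambda^2$, and the triangle inequality proves (b).

**(c)** Consider the product distribution with means $\sin\xi$ and $\sin\zeta$, where $\xi,\zeta\in[-\pi/2,\pi/2]$. Put $c_\pm=\cos\frac{\xi\pm\zeta}2$. Its affinity with $p$ is $\frac12(\sqrt{1+\gamma}\,c_-+\sqrt{1-\gamma}\,c_+)$, and $\sin\xi\sin\zeta=c_-^2-c_+^2$.

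In any decomposition of $p$, some component has $\sin\xi\sin\zeta\ge\gamma$. It then has $c_+\le\sqrt{1-\gamma}$, so its affinity is at most $\frac12(\sqrt{1+\gamma}+1-\gamma)$. The two components $\sin\xi=\sin\zeta=\pm\sqrt\gamma$ attain this value and average to $p$. For this family, both sides of the first bound in (a) are $1+\gamma/2+O(\gamma^2)$ as $\gamma\to0$, and both tend to 2 as $\gamma\to1$. ∎

### C.4 Proofs of Theorem 4 and Corollary 1

For a profile $e$, let $a_i=\sqrt{p_ie_i}$ and $b_i=\sqrt{p_i(1-e_i)}$. Call $(x,z)\ge0$ a *fair pair* if $x^2+z^2=k\otimes r$ for some probability vectors $k,r$. Here $x^2$ and $z^2$ are the wrong and right masses of a fair test distribution. Its error is $1-\|z\|^2$, and its affinity with $p\star e$ is $\langle a,x\rangle+\langle b,z\rangle$.

Let $A_t(e)$ be the largest affinity of a fair pair with $\|z\|^2\le1-t$. Then $\mathsf{Gen}_\rho(e)\ge t$ if and only if $A_t(e)\ge\beta$.

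Let $\mathcal K$ be the set of real $(x,z)$ with $x^2+z^2\le k\otimes r$ for some $k,r$. It is compact and has 0 in its interior. It is convex because $\sqrt{k_sr_y}$ is jointly concave. We *complete* a point of $\mathcal K$ by replacing it with the fair pair $(\sqrt{k\otimes r-z^2},|z|)$. Completion keeps $\|z\|$ and does not lower the affinity.

**Lemma C.1.** *$\mathsf{Gen}_\rho$ is lower semicontinuous. For $t<1$,*
$$A_t(e)=\min_{n\in\mathbb R^{S\times C}}\Big\{\big\|\sqrt{a^2+n^2}\big\|_{\rm op}+\sqrt{1-t}\,\|b-n\|\Big\}.\tag{4}$$

*Proof.* The nearest fair cell weights, with $f=e$, give a fair pair of affinity $1-\rho_0^2>\beta$. Mix it with an optimal pair, giving it weight $\epsilon>0$, and complete. The result has affinity above $\beta$, so it stays feasible for all profiles near $e$. Its $\|z\|$ exceeds the optimal one by at most $\epsilon$. This proves lower semicontinuity.

By completion, $A_t(e)$ is the support function at $(a,b)$ of the intersection of $\mathcal K$ with the cylinder $\{\|z\|^2\le1-t\}$. The support function of $\mathcal K$ at $(a,n)$ is
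$$\max_{k,r}\sum_{s,y}\sqrt{a_{s,y}^2+n_{s,y}^2}\,\sqrt{k_sr_y}=\big\|\sqrt{a^2+n^2}\big\|_{\rm op}.$$
That of the cylinder at $(a',b')$ is $\sqrt{1-t}\,\|b'\|$ if $a'=0$, and is infinite otherwise. Fact B.2 gives (4). ∎

**Lemma C.2.** *Let $t=\mathsf{Gen}_\rho(e)<1$. Let $(x,z)$ be an optimal fair pair with weights $k\otimes r$, and let $n$ attain (4). Then $A_t(e)=\beta$ and $k,r>0$. Moreover, there are $\mu>0$, $\nu_i\ge0$ and $\sigma$ such that for all $i,s,y$,*
$$a_i=\nu_ix_i,\quad n_i=\nu_iz_i,\quad b_i=(\nu_i+\mu)z_i,\quad \sum_{y'}r_{y'}\nu_{s,y'}=\sum_{s'}k_{s'}\nu_{s',y}=\sigma.\tag{5}$$
*In particular, $z_i>0$ whenever $e_i<1$.*

*Proof.* If $A_t(e)>\beta$, we could shrink the $z$ of a maximizing pair slightly and complete it. This would give a feasible pair with error above $t$. So $A_t(e)=\beta$.

Put $N=\sqrt{a^2+n^2}$, $\sigma=\|N\|_{\rm op}$, $u=\sqrt k$ and $v=\sqrt r$. Then
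$$\beta\le\sum_i(a_ix_i+n_iz_i)+\langle b-n,z\rangle\le u^\top Nv+\|b-n\|\,\|z\|\le\sigma+\sqrt{1-t}\,\|b-n\|=\beta,$$
so equality holds throughout. We have $z\neq0$ because $t<1$. We have $n\ne b$, since otherwise $\beta=\|\sqrt p\|_{\rm op}=1-\rho_0^2$. The equality conditions therefore give $b-n=\mu z$ with $\mu>0$, as well as $Nv=\sigma u$ and $N^\top u=\sigma v$.

Suppose $u_s=0$. Then on row $s$ we have $z=0$, hence $n=b$ and $N=\sqrt p>0$. This contradicts $(Nv)_s=0$. So $u>0$, and likewise $v>0$.

Set $\nu_{s,y}=N_{s,y}/(u_sv_y)$. Equality in the cellwise Cauchy–Schwarz inequality gives $(a_i,n_i)=\nu_i(x_i,z_i)$. The two singular vector equations give the averages in (5). ∎

**Proof of Theorem 4.** Apply Lemma C.2 to $e$. All $z_i$ are positive.

*Step 1: errors occur only where $\nu$ is largest.* Suppose that $e_i>0$ and $\nu_j>\nu_i$. By (5), $\nu_i>0$, so $n_i,n_j>0$.

For $l\in\{i,j\}$, adding a small error mass $\delta$ of either sign to cell $l$ changes $(a_l^2,b_l^2)$ to $(a_l^2+\delta,b_l^2-\delta)$. Replace $n_l$ by $\sqrt{n_l^2-\delta}$ at the same time. Then $a^2+n^2$ is unchanged, and the contribution of cell $l$ to $\|b-n\|^2$ becomes
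$$g_l(\delta)=\Big(\sqrt{b_l^2-\delta}-\sqrt{n_l^2-\delta}\Big)^2,\qquad g_l'(0)=\frac{(b_l-n_l)^2}{b_ln_l}=\frac{\mu^2}{\nu_l(\nu_l+\mu)}.$$
Since $g_j'(0)<g_i'(0)$, moving a small positive error mass from $i$ to $j$ strictly lowers the objective in (4). The new profile $e'\in\mathcal E_L$ has $A_t(e')<\beta$, so $\mathsf{Gen}_\rho(e')<t$. This contradicts local minimality.

*Step 2: a row or column without a zero makes $\nu$ constant.* By Step 1, $\nu$ equals its maximum along such a row or column, and this maximum is positive. By (5), $\sigma=\max_i\nu_i$. Every row of $\nu$ averages to $\sigma$ with positive weights, so $\nu\equiv\sigma$.

Now $x=a/\sigma$ and $z=b/(\sigma+\mu)$. It follows that
$$\frac tL=\frac1{\sigma^2}>\frac1{(\sigma+\mu)^2}=\frac{1-t}{1-L},\qquad \beta=\sqrt{Lt}+\sqrt{(1-L)(1-t)}.$$
In particular, $t>L$.

*Step 3: constant $\nu$ is impossible at a local minimum.* Every $e'\in\mathcal E_L$ near $e$ has a feasible fair pair $(x',z')$ with error $t'\ge t$. By Cauchy–Schwarz,
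$$\beta\le\langle a',x'\rangle+\langle b',z'\rangle\le\sqrt{Lt'}+\sqrt{(1-L)(1-t')}.$$
The right side is strictly decreasing in $t'\in[L,1]$. So $t'=t$ and equality holds, which forces $x'=a'/\sigma$ and $z'=b'/(\sigma+\mu)$. Hence the matrix
$$T(e')_i=p_i\Big(\frac{e'_i}{\sigma^2}+\frac{1-e'_i}{(\sigma+\mu)^2}\Big)$$
is a product distribution for all such $e'$.

The map $T$ is affine, and it is injective because $\mu>0$. Every neighborhood of $e$ in $\mathcal E_L$ contains a convex set of dimension $SC-1$. But product distributions form a set of dimension $S+C-2<SC-1$. This contradiction shows that every row and column contains a zero.

Since $L>0$, some column contains both a zero and a positive entry. So $e$ is not equalized. ∎

**Proof of Corollary 1.** The first claim says that each row contains a zero. For two groups of equal size and equal base rates, the acceptance rate of group $s$ is $\bar r_1+\bar r_0e_{s,0}-\bar r_1e_{s,1}$. The gap is thus at most $\sum_{s,y}\bar r_ye_{s,y}=2L$, with equality if $e$ is supported on one of the two diagonals. A $2\times2$ matrix with a zero in every row and column has this form. ∎

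### C.5 Proofs of Theorem 5 and Corollary 2

**Proof of Theorem 5.** Swapping both the groups and the labels fixes $e^{\rm diag}$. Average an optimal fair pair with its image under this swap. The average lies in $\mathcal K$ with uniform $k,r$, has the same affinity, and has no larger $\|z\|$. Its completion is an optimal pair with cell weights $1/4$, an error rate $f$ on the diagonal, and an error rate $g$ off it. This gives (2). At the optimum $f\ge2L$, since raising $f$ to $2L$ would increase both the error and the affinity.

Let $e\in\mathcal E_L$, and let $m\le1/2$ be the total right mass of $p\star e$ in the diagonal cells. Define $Q^+$ as follows.

- Multiply all wrong masses of $p\star e$ by $f/(2L)$, and add wrong mass $g/4$ to each diagonal cell.
- Multiply the right masses in the diagonal cells by $1-g$.
- The right masses off the diagonal have total $(\frac12-L)+(\frac12-m)>0$. Rescale them to have total $\frac{1-f}2+(1-g)(\frac12-m)$.

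Then $Q^+$ is a probability distribution with error $(f+g)/2$. Applying Cauchy–Schwarz to the third item, its affinity with $p\star e$ is at least
$$\tfrac12\sqrt{2Lf}+m\sqrt{1-g}+\Big[\tfrac12\sqrt{(1-2L)(1-f)}+\big(\tfrac12-m\big)\sqrt{1-g}\Big]\ge\beta.$$

Each diagonal cell has $Q^+$-mass at least $\frac14[e_i+g+(1-g)(1-e_i)]\ge\frac14$. The other two cells have total mass at most $\frac12$, so the matrix of cell weights has determinant at least 0. Exchanging the roles of the two diagonals gives a distribution $Q^-$ with the same error, affinity at least $\beta$, and determinant at most 0.

Some mixture of $Q^+$ and $Q^-$ has determinant 0 and is therefore fair. It has error $(f+g)/2$, and its affinity is at least $\beta$ by concavity. Hence $\mathsf{Gen}_\rho(e)\ge\mathsf{Gen}_\rho(e^{\rm diag})$. ∎

**Proof of Corollary 2.** The two class densities overlap on an interval of length $2L$, so every model has $e_{s,0}+e_{s,1}\ge2L$ in each group. The two stated models have profile $e^{\rm diag}$ or its mirror image. Their certificate is $t^\star=\mathsf{Gen}_\rho(e^{\rm diag})\le U_\rho(L)<1$.

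Let a model have profile $e'$ and error $L'>L$. Put $e=(L/L')e'\in\mathcal E_L$, whose entries are below 1. Consider the channel that turns "right" into "wrong" in cell $i$ with probability $(e_i'-e_i)/(1-e_i)$. It sends $p\star e$ to $p\star e'$, preserves cell weights, and never lowers the error. With Thm. 5, this gives
$$\mathsf{Gen}_\rho(e')\ge\mathsf{Gen}_\rho(e)\ge t^\star.$$
If $\mathsf{Gen}_\rho(e)=1$, the second inequality is strict. Otherwise all $z_i>0$ by Lemma C.2, so the channel raises the error and the first inequality is strict.

By Thm. 5, the optimal models are thus those with error $L$ and certificate $t^\star$. Their profiles have row sums $2L<1$ and minimize $\mathsf{Gen}_\rho$ on $\mathcal E_L$. By Thm. 4, they equal $e^{\rm diag}$ or its mirror image. A row $(2L,0)$ forces the threshold $1-2L$ almost everywhere, and a row $(0,2L)$ forces the threshold $1$. ∎

### C.6 Proof of Theorem 6

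By Thm. 1, equalized profiles with error $L$ have certificate $U_\rho(L)$. For small $L$,
$$\sqrt{1-U_\rho(L)}=\beta\sqrt{1-L}-\sqrt{(1-\beta^2)L}=\beta-\sqrt{(1-\beta^2)L}+O(L).\tag{6}$$

**(a)** Let $i=(s,y)$ be a smallest cell, so that $\bar k_s,\bar r_y\le\kappa$. Let $(x,z)$ be an optimal pair for the stated profile. The completion of $(\beta a,\beta b)$ is feasible, so $\|z\|\le\beta$. Also,
$$\beta\le\sqrt{cL}\,x_i+\langle b,z\rangle\le\sqrt{cL}\,x_i+\|z\|.\tag{7}$$

Take any limit point of $(x,z,k,r)$ as $L\to0$. It has $\langle\sqrt p,z\rangle\ge\beta\ge\|z\|$, so $z=\beta\sqrt p$ and $k\otimes r\ge\beta^2\,\bar k\otimes\bar r$. Hence there are $\alpha,\alpha'\in(0,1]$ with $\alpha\alpha'=\beta^2$, $k\ge\alpha\bar k$ and $r\ge\alpha'\bar r$. Then $k_s\le1-\alpha+\alpha\bar k_s$ and $r_y\le1-\alpha'+\alpha'\bar r_y$, so
$$\begin{aligned}x_i^2=k_sr_y-\beta^2p_i&\le(1-\alpha)(1-\alpha')+\kappa\big[\alpha(1-\alpha')+\alpha'(1-\alpha)\big]\\&=\kappa(1-\beta^2)+(1-\kappa)(1-\alpha)(1-\alpha')\\&\le\kappa(1-\beta^2)+(1-\kappa)(1-\beta)^2=\kappa_\rho(1-\beta^2).\end{aligned}$$
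By (7), the optimal pairs satisfy $\|z\|\ge\beta-\sqrt{c\kappa_\rho(1-\beta^2)L}-o(\sqrt L)$. Since $c\kappa_\rho<1$, this exceeds (6) for small $L$.

**(b)** Formula (1) is symmetric in groups and labels, so we may assume $\kappa=\min_y\bar r_y$. Given $e\in\mathcal E_{cL}$, let $\pi=a^2/(cL)$ be the distribution of its errors over cells. Fix $\xi$ with $\sqrt{1-\beta^2}<\xi<\sqrt{c\kappa(1-\beta^2)}$, and define $\alpha$ by $\sqrt\alpha=\beta-\xi\sqrt L$. Take
$$k_s=\alpha\bar k_s+(1-\alpha)\sum_y\pi_{s,y},\qquad r=\bar r,\qquad z=\sqrt\alpha\,b,\qquad x^2=k\otimes r-z^2.$$
Then $x^2\ge(1-\alpha)\kappa\pi$ entrywise. The affinity of this fair pair is therefore at least
$$\sqrt{(1-\alpha)\kappa cL}+\sqrt\alpha\,(1-cL)\ge\beta+\Big(\sqrt{c\kappa(1-\beta^2)}-\xi\Big)\sqrt L-cL.$$
This is at least $\beta$ for small $L$, uniformly in $e$. Hence $\sqrt{1-\mathsf{Gen}_\rho(e)}\le\beta-\xi\sqrt L$, which is below (6) for small $L$. ∎
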